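# Limits to the decay of scattering coefficients for real tight wavelet frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waldspurger proved that the scattering coefficients of a one-dimensional band-limited signal decay exponentially with their order, even when the wavelets are real. We ask whether the derivatives of the propagated signals decay as well. We consider real tight wavelet frames on $\mathbb R^d$ whose Fourier transforms vanish at the origin to an order larger than $1+d/2$ and decay at infinity to an order larger than $1$. We consider all real signals $f\in L^2$ whose wavelet coefficients are not all zero. For $f\in H^1$, the answer is always negative, and this limits the decay of the coefficients themselves in two ways.

First, the coefficients of order at least $n$ carry an energy of at least $c_fe^{-2\pi n}$, with $c_f>0$. The base depends neither on the wavelets nor on the dimension, whereas analytic wavelets can achieve an arbitrarily small base.

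Second, the energy of the paths that use a scale finer than $2^{-K}$ is comparable to the squared $L^2$ modulus of continuity of $f$ at that scale, up to a term $O(4^{-K}\|f\|_2^2)$. For $f\in H^1$, it is of exact order $4^{-K}$, however smooth the signal and the wavelets are.

## I. Introduction

Mallat's scattering transform [1] alternates wavelet convolutions with a pointwise modulus. Its outputs are indexed by a tree that is infinite in depth and in width. Any computation truncates this tree, so one wants to know how much energy is discarded.

For the depth, several upper bounds are known. Waldspurger proved exponential decay for band-limited signals in dimension one, first for weakly analytic wavelets [2], then without analyticity [3]. Czaja and Li treated time-frequency frames [4]. Wiatowski, Grohs and Bölcskei obtained explicit rates for analytic filters [5], and showed that narrow analytic wavelets achieve any prescribed exponential rate [6]. Recently, Getter proved norm preservation, with a polynomial rate on Sobolev spaces, for all Parseval filter banks whose low-pass multiplier is nonzero at the origin [7].

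The lower bounds that we know of concern special inputs or filters. Decay is arbitrarily slow on a dense set of irregular signals [8], and subexponential for one smooth signal with a filter bank designed for it [7]. Truncation in width is studied in [4] for time-frequency frames, by an argument that does not apply to wavelets, and partly heuristically in [6].

The theorem of [3] covers real and analytic wavelets with a single statement. The following question separates them: *do the derivatives of the propagated signals also tend to zero with the depth?* For narrow analytic wavelets they do, because the modulus removes the oscillation. For a real function $u$, however, $|u|$ and $u$ have gradients of equal length. A layer built on a real tight frame therefore conserves two quantities, the energy and the gradient energy. The question is whether the outputs eventually collect both.

For real tight frames satisfying Condition (2) below, and real signals whose wavelet coefficients are not all zero, we prove three results.

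- For signals in $H^1$, a positive part of the gradient energy is never output.
- The decay in depth is never faster than $e^{-2\pi n}$. The design principle of [6] thus has no counterpart among these wavelets.
- For signals in $H^1$, discarding the scales finer than $2^{-K}$ loses an energy of exact order $4^{-K}$. At any fixed depth, the loss is $o(4^{-K})$.

To our knowledge, these are the first lower bounds on either truncation error that hold for every such signal.

The mechanism resembles the double cascade of two-dimensional turbulence [9], [10], in which energy moves to low frequencies while enstrophy moves to high ones. This analogy guided the proofs. We also build on the monotonicity of translation increments across layers, used in [7], and on the study of $u\mapsto|u|$ in Sobolev spaces [11], [12].

Section II fixes the notation and assumptions. The results are stated in Section III and proved in Section IV, using lemmas established in the appendices.

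## II. Definition of the scattering transform

Unless otherwise stated, signals and filters are real-valued functions on $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2$ norm, and

$$\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx,\qquad d\mu_f=(2\pi)^{-d}|\hat f(\omega)|^2d\omega,\qquad \|f\|_{\dot H^s}^2=\int|\omega|^{2s}d\mu_f .$$

Let $\phi,\psi^1,\dots,\psi^L\in L^1\cap L^2$. For $\lambda=(j,l)$, set

$$\psi_\lambda(x)=2^{jd}\psi^l(2^jx),\qquad F_j(\omega)=\sum_{l=1}^L|\hat\psi^l(2^{-j}\omega)|^2 .$$

We call $j$ the scale index of $\lambda$. Large indices correspond to high frequencies, which is the opposite of the convention in [3]. **Throughout the article**, we assume that

$$|\hat\phi(\omega)|^2+\sum_{j\ge0}F_j(\omega)=1\qquad\text{for all }\omega,\tag{1}$$

and that, for some $a>1+d/2$ and $b>1$,

$$|\hat\psi^l(\omega)|\le C\min(|\omega|^a,|\omega|^{-b}).\tag{2}$$

Examples are the Meyer wavelets and, in dimension one, all Daubechies wavelets except Haar's [13]. In higher dimensions, one can use smooth radial Littlewood-Paley wavelets, or separable Daubechies wavelets with more than $1+d/2$ vanishing moments. The letters $c,C$ denote positive constants that depend only on $d$ and the filters.

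A path is a finite sequence $p=(\lambda_1,\dots,\lambda_n)$ with nonnegative scale indices, and $|p|=n$ is its length. Starting from $U[\varnothing]f=f$, define

$$u_p=U[(\lambda_1,\dots,\lambda_{n-1})]f\star\psi_{\lambda_n},\qquad U[p]f=|u_p|,\qquad S[p]f=U[p]f\star\phi .$$

The maps $f\mapsto(U[p]f)_{|p|=n}$ and $f\mapsto(S[p]f)_p$ are $1$-Lipschitz from $L^2$ to $\ell^2(L^2)$ [1, Proposition 2.5]. The energy and the gradient energy of layer $n$ are

$$E_n(f)=\sum_{|p|=n}\|U[p]f\|^2,\qquad Z_n(f)=\sum_{|p|=n}\|\nabla U[p]f\|^2 .$$

If $u\in H^1$ is real, then $\nabla|u|=\operatorname{sign}(u)\nabla u$, and $\nabla u=0$ almost everywhere on $\{u=0\}$ [14, Lemmas 7.6 and 7.7]. Condition (1) therefore gives, for $f\in L^2$ and $f\in H^1$ respectively,

$$\|f\|^2=\sum_{|p|<n}\|S[p]f\|^2+E_n(f),\tag{3}$$

$$\|\nabla f\|^2=\sum_{|p|<n}\|\nabla S[p]f\|^2+Z_n(f).\tag{4}$$

Equality (4) also holds for each partial derivative separately. For $f\in H^1$, the sequence $Z_n(f)$ decreases to a limit $Z_\infty(f)$. By dominated convergence,

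$$Z_\infty(f)=\sum_{|p|=n}Z_\infty(U[p]f)\qquad\text{for every }n.\tag{5}$$

We call $f$ *trivial* if $f\star\psi_{(j,l)}=0$ for all $j\ge0$ and all $l$. With compactly supported wavelets, only $f=0$ is trivial.

## III. Main statements

The energy $E_n(f)$ tends to zero for every $f\in L^2$ (see [7], or Lemma IV.2). The gradient energy behaves differently.

**Theorem III.1.** *Assume that the filters are real and satisfy (1) and (2). For every nontrivial $f\in H^1(\mathbb R^d,\mathbb R)$,*

$$Z_\infty(f)=\|\nabla f\|^2-\sum_p\|\nabla S[p]f\|^2>0 .$$

Since $E_n\to0$, the remaining gradient energy has to move to higher and higher frequencies. Bounding the speed of this motion gives the next result.

**Theorem III.2.** *Under the same assumptions on the filters, for every nontrivial $f\in L^2(\mathbb R^d,\mathbb R)$, there is $c_f>0$ such that*

$$\sum_{|p|\ge n}\|S[p]f\|^2\ge c_f\,e^{-2\pi n}\qquad\text{for all }n\ge0 .$$

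The prefactor $c_f$ depends on $f$ and on the filters. We do not know whether the base $e^{-2\pi}$ is optimal.

We turn to the width. For an integer $K\geq 0$, let $\mathcal P_K$ be the set of paths whose scale indices are all at most $K$. Define

$$R_K(f)=\sum_{p\notin\mathcal P_K}\|S[p]f\|^2,\qquad \Omega_K(f)=\int\min(1,4^{-K}|\omega|^2)\,d\mu_f .$$

Thus $R_K(f)$ is the energy lost when the finer wavelets are removed from all layers. The quantity $\Omega_K(f)$, which we also use for negative $K$, is comparable to $\sup_{|t|\le2^{-K}}\|f(\cdot+t)-f\|^2$.

**Theorem III.3.** *Under the same assumptions on the filters, for every $f\in L^2(\mathbb R^d,\mathbb R)$ and $K\ge0$,*

$$c\,\Omega_K(f)-C4^{-K}\|f\|^2\le R_K(f)\le C\,\Omega_K(f).\tag{6}$$

*If moreover $f\in H^1$, then*

$$c\,Z_\infty(f)\le\liminf_{K\to\infty}4^KR_K(f)\le\limsup_{K\to\infty}4^KR_K(f)\le C\,Z_\infty(f).\tag{7}$$

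**Corollary III.4** (Proof in Appendix D)**.** *Keep the same assumptions, and let $f\in L^2(\mathbb R^d,\mathbb R)$.*

1. *$R_K(f)=O(4^{-K})$ if and only if $f\in H^1$, and $R_K(f)=o(4^{-K})$ if and only if $f$ is trivial.*
2. *If $f\in H^1$ and $n$ is fixed, the paths of length at most $n$ contribute $o(4^{-K})$ to $R_K(f)$.*
3. *If $f\in H^1$ is nontrivial, there are $c_f,C_f>0$ such that, for all $\rho\ge1$,*

$$c_f\,\rho^{-2}\le\sum_p\mu_{U[p]f}(\{|\omega|\ge\rho\})\le C_f\,\rho^{-2}.$$

The last statement is the integrated form of a $k^{-3}$ energy spectrum, the exponent that Kraichnan predicted for the enstrophy cascade [10].

## IV. Proofs of the theorems

### A. Preliminary estimates

Evaluate (1) at $2^k\omega$ and let $k\to\infty$. For $\omega\ne0$, this gives $\sum_{j\in\mathbb Z}F_j=1$, hence $|\hat\phi|^2=\sum_{j<0}F_j$. By (2), for every $K\in\mathbb Z$,

$$\sum_{j\le K}F_j\le C\min(1,|2^{-K}\omega|^{-2b}),\qquad\sum_{j>K}F_j\le C\min(1,|2^{-K}\omega|^{2a}).\tag{8}$$

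Consequently, there is an integer $j_0\geq 0$ such that, for every $i\in\mathbb Z$,

$$\sum_{|j-i|\le j_0}F_j\ge\frac12\qquad\text{on }A_i=\{2^i\le|\omega|<2^{i+1}\}.\tag{9}$$

Write $\Delta_tu=u(\cdot+t)-u$ and $y_-=\max(-y,0)$. We measure the effect of the modulus on increments by

$$D_u(t)=\|\Delta_tu\|^2-\|\Delta_t|u|\|^2=4\int\big(u(x)u(x+t)\big)_-dx\ \ge0.\tag{10}$$

Applying (1) to the increments, layer after layer, gives

$$\|\Delta_tf\|^2=\sum_{|p|<n}\|\Delta_tS[p]f\|^2+\sum_{1\le|p|\le n}D_{u_p}(t)+\sum_{|p|=n}\|\Delta_tU[p]f\|^2.\tag{11}$$

The first lemma controls the spectrum of the whole tree. Set

$$\nu_f=\sum_p\mu_{U[p]f},\qquad\nu_f^n=\sum_{|p|<n}\mu_{U[p]f}.$$

**Lemma IV.1** (Proof in Appendix A)**.** *For all $f\in L^2$ and $i\in\mathbb Z$, we have $\nu_f(A_i)\le C\,\Omega_i(f)$.*

We will use such bounds through the following rule. Suppose that a measure $\nu$ satisfies $\nu(A_i)\le X\Omega_i(f)$ for all $i$. Since $\Omega_i\le\max(1,4^{K-i})\Omega_K$, summing over the annuli gives, for $\alpha>2$, $\beta>0$ and $K\in\mathbb Z$,

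$$\int\min(|2^{-K}\omega|^\alpha,|2^{-K}\omega|^{-\beta})\,d\nu\le C_{\alpha,\beta}\,X\,\Omega_K(f).\tag{12}$$

**Lemma IV.2** (Proof in Appendix B)**.** *There is $B>0$, depending only on the filters, for which the following statements hold.*

1. *If $f\in H^1$, then $\int F_j\,d\nu_f\le C4^{-j}\|\nabla f\|^2$ for all $j\geq 0$, and $\sum_nE_n(f)<\infty$.*
2. *If $f\in L^2$, then $E_n(f)=\sum_{|p|\ge n}\|S[p]f\|^2$ for all $n\ge0$.*
3. *If $f\in L^2$, then $\sum_p\|\nabla S[p]f\|^2\le B^2\|f\|^2$.*

From now on, fix $s$ with $1<s<\min(b,3/2)$. By (2), every $u_p$ belongs to $H^s$. A theorem of Bourdaud and Meyer [11], recalled in this form in [12, Section 1], states that, for real $u\in H^s$,

$$|u|\in H^s\qquad\text{and}\qquad\big\||u|\big\|_{\dot H^s}\le C\|u\|_{\dot H^s}.\tag{13}$$

The last lemma limits how far the modulus can raise frequencies. Let $h(\omega)=\omega_1^2\log|\omega_1|$, where $\log$ is the natural logarithm.

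**Lemma IV.3** (Proof in Appendix C)**.** *For every real $u\in H^s$,*

1. *$D_u(t)\le C|t|^{2s}\|u\|_{\dot H^s}^2$ for all $t\in\mathbb R^d$;*
2. *$\int h\,d\mu_{|u|}\le\int h\,d\mu_u+\pi\|\partial_1u\|^2$.*

### B. Proof of Theorem III.1

Let $\mathcal N=\{g\in H^1:Z_\infty(g)=0\}$. By (5), this set is stable under all the maps $g\mapsto|g\star\psi_\lambda|$. By (4) and Lemma IV.2,

$$\|\nabla g\|\le B\|g\|\qquad\text{for all }g\in\mathcal N.\tag{14}$$

We first show that these two properties force the elements of $\mathcal N$ to be band-limited.

Put $\sigma=\sum_{j\ge0}4^jF_j$. Condition (2) gives $\sigma\le C_1|\omega|^2$, and (9) gives $|\omega|^2\le C_2(1+\sigma)$. Let $M^2=\max(B^2,C_2(1+C_1B^2))$. We claim that, for all integers $m\ge1$,

$$\int|\omega|^{2m}d\mu_g\le M^{2m}\|g\|^2\qquad\text{for all }g\in\mathcal N.\tag{15}$$

The case $m=1$ follows from (14). Assume (15) for some $m$, take $g\in\mathcal N$, and let $u=g\star\psi_\lambda$. Both $g$ and $|u|$ belong to $\mathcal N$, so both $u$ and $|u|$ belong to $H^m$.

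The derivatives of order at most $m$ of an $H^m$ function vanish almost everywhere on its zero set, by iteration of the first-order statement. Apply this to $|u|-u$ and $|u|+u$. It shows that the derivatives of order $m$ of $|u|$ and $u$ agree up to sign almost everywhere. Hence

$$\int|\omega|^{2m}d\mu_u=\int|\omega|^{2m}d\mu_{|u|}\le M^{2m}\|u\|^2 .$$

Multiply by $4^j$, sum over $\lambda=(j,l)$, and use (14):

$$\int\sigma|\omega|^{2m}d\mu_g\le M^{2m}\int\sigma\,d\mu_g\le C_1B^2M^{2m}\|g\|^2 .$$

Since $|\omega|^{2m+2}\le C_2(1+\sigma)|\omega|^{2m}$, this proves (15) for $m+1$. Letting $m\to\infty$ in (15), we find that every $g\in\mathcal N$ has its spectrum in $\{|\omega|\le M\}$.

Now let $f\in\mathcal N$ and $u=f\star\psi_\lambda$. The functions $u$ and $|u|$ are band-limited, hence real-analytic. As $(|u|-u)(|u|+u)=0$, one factor vanishes identically, so $u$ has constant sign. By Plancherel's formula, the Cauchy-Schwarz inequality and (2),

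$$\int|u(x)|e^{-\varepsilon^2|x|^2}dx=\left|\int u(x)e^{-\varepsilon^2|x|^2}dx\right|\le C\|f\|\,\varepsilon^{a-d/2}.$$

Letting $\varepsilon\to0$ gives $u=0$. This holds for every $\lambda$, so $f$ is trivial. $\square$

### C. Proof of Theorem III.2

We first find $\lambda$ such that $g=|f\star\psi_\lambda|$ satisfies $Z_\infty(g)>0$. If there were none, (14) would give $\|\nabla(f\star\psi_\lambda)\|\le B\|f\star\psi_\lambda\|$ for all $\lambda$. Since $f\star\phi\in H^1$ by (8), Condition (1) would imply $f\in H^1$. Then $Z_\infty(f)=0$ by (5), contradicting Theorem III.1.

Fix such a $g$. As $E_{n+1}(f)\ge E_n(g)$, it suffices by Lemma IV.2 to bound $E_n=E_n(g)$ from below. Define

$$\mu_n=\sum_{|p|=n}\mu_{U[p]g},\qquad z_n=\int\omega_1^2\,d\mu_n,\qquad H_n=\int h\,d\mu_n .$$

By (1), (13) and induction, $\mu_n$ has a finite moment of order $2s$, so these integrals converge absolutely. After relabelling the coordinates, we may assume that $z_n$ decreases to a limit $z>0$.

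Apply the second part of Lemma IV.3 to each function $U[p]g\star\psi_\lambda$ with $|p|=n$, and sum. Since $h\ge-1$ and $\int|\hat\phi|^2d\mu_n=E_n-E_{n+1}$,

$$H_{n+1}\le\int h\,(1-|\hat\phi|^2)\,d\mu_n+\pi z_{n+1}\le H_n+(E_n-E_{n+1})+\pi z_{n+1}.\tag{16}$$

By Lemma IV.2,

$$z_n-z=\sum_{|p|\ge n}\|\partial_1S[p]g\|^2\le B^2E_n,$$

and the right-hand side is summable in $n$. Summing (16) thus gives $H_n\le\pi zn+C_g$ for some $C_g\ge0$.

We conclude with Jensen's inequality for the probability measure $z_n^{-1}\omega_1^2\,d\mu_n$:

$$\frac{E_n}{z_n}=\int e^{-2\log|\omega_1|}\,\frac{\omega_1^2\,d\mu_n}{z_n}\ge\exp\left(-\frac{2H_n}{z_n}\right).\tag{17}$$

Since $z_n\ge z$, we obtain $E_n\ge z\,e^{-2C_g/z}\,e^{-2\pi n}$. $\square$

*Remark.* Inequalities (16) and (17) do not use the wavelet structure. Take any countable real Parseval filter bank in $L^1\cap L^2$ with $\hat\phi$ supported in $\{|\omega|\le B\}$, and any real $g\in H^s$ with $\|\nabla g\|>B\|g\|$. Then (3) and (4) give $Z_\infty(g)>0$, and (16) gives $H_n\le\pi zn+o(n)$. Hence $\liminf_n E_n(g)^{1/n}\ge e^{-2\pi}$.

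### D. Proof of Theorem III.3

Let $\mathcal Q_K$ be the set of paths whose last scale index, and no other, exceeds $K$. Each path outside $\mathcal P_K$ has exactly one prefix in $\mathcal Q_K$. Applying the second part of Lemma IV.2 to each $|u_q|$ gives

$$R_K(f)=\sum_{q\in\mathcal Q_K}\|u_q\|^2\le\sum_{j>K}\int F_j\,d\nu_f.\tag{18}$$

*Upper bounds.* Let $f\in H^1$. Insert $\nu_f=\nu_f^n+\sum_{|p|=n}\nu_{U[p]f}$ into (18). By (8) and Lemma IV.2,

$$4^KR_K(f)\le C\int4^K\min(1,|2^{-K}\omega|^{2a})\,d\nu_f^n+CZ_n(f).\tag{19}$$

The integrand tends to zero pointwise as $K\to\infty$. It is bounded by $|\omega|^2$, and $\int|\omega|^2d\nu_f^n\le n\|\nabla f\|^2$. The integral therefore tends to zero. Letting $n\to\infty$ afterwards proves the upper bound in (7).

For $n=0$, (19) reads $R_K(f)\le C4^{-K}\|\nabla f\|^2$. For a general $f\in L^2$, let $f_1$ be its frequency restriction to $\{|\omega|\le2^K\}$. As $R_K^{1/2}$ is $1$-Lipschitz,

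$$R_K(f)\le2R_K(f_1)+2\|f-f_1\|^2\le C\,\Omega_K(f).$$

*Lower bounds.* The last sum in (11) is at most $4E_n(f)$, which tends to zero. Hence

$$\|\Delta_tf\|^2-\sum_p\|\Delta_tS[p]f\|^2=\sum_{p\ne\varnothing}D_{u_p}(t).$$

We split the right-hand side according to whether $p\in\mathcal P_K$.

Let $q\in\mathcal Q_K$. By (11) applied to $|u_q|$, the paths with prefix $q$, including $q$ itself, contribute at most

$$D_{u_q}(t)+\|\Delta_t|u_q|\|^2=\|\Delta_tu_q\|^2\le4\|u_q\|^2 .$$

By Lemma IV.3, the paths in $\mathcal P_K$ contribute at most

$$C|t|^{2s}\int|\omega|^{2s}\sum_{0\le j\le K}F_j\,d\nu_f\le C|2^Kt|^{2s}\,\Omega_K(f).$$

Here we used (8), Lemma IV.1, and (12) with $\alpha=2s$ and $\beta=2b-2s$. Together with (18), this yields

$$\|\Delta_tf\|^2-\sum_p\|\Delta_tS[p]f\|^2\le4R_K(f)+C|2^Kt|^{2s}\,\Omega_K(f).\tag{20}$$

Let $m\ge0$ be an integer, and average (20) over the ball $|t|\le2^{-K-m}$. The average of $2-2\cos(\omega\cdot t)$ over this ball is at least $c\min(1,4^{-K-m}|\omega|^2)$. So the average of $\|\Delta_tf\|^2$ is at least $c4^{-m}\Omega_K(f)$. Lemma IV.2 bounds the sum on the left of (20) by $B^2|t|^2\|f\|^2$. Therefore

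$$(c4^{-m}-C4^{-ms})\,\Omega_K(f)\le4R_K(f)+B^24^{-K-m}\|f\|^2 .$$

Since $s>1$, a large fixed $m$ gives the lower bound in (6).

Finally, apply (20) to a function $g\in H^1$ with $t=2^{-K-m}e_k$, where $e_1,\dots,e_d$ is the canonical basis. Multiply by $4^{K+m}$, sum over $k$, and let $K\to\infty$. By dominated convergence and (4), the left-hand side tends to $Z_\infty(g)$. Thus

$$Z_\infty(g)\le4^{m+1}d\,\liminf_K4^KR_K(g)+C4^{-m(s-1)}\|\nabla g\|^2 .$$

For $f\in H^1$, sum this inequality over $g=U[p]f$ with $|p|=n$. By definition, $\sum_{|p|=n}R_K(U[p]f)\le R_K(f)$. So (5) and Fatou's lemma give

$$Z_\infty(f)\le4^{m+1}d\,\liminf_K4^KR_K(f)+C4^{-m(s-1)}Z_n(f).$$

Choose $m$ with $C4^{-m(s-1)}\le1/2$ and let $n\to\infty$. This proves the lower bound in (7). $\square$

*Remark.* The wavelets have to be real for these obstructions to hold. Suppose that complex wavelets satisfy (1) and (2), and that $|\omega-\xi_l|\le\varepsilon|\omega|$ on the support of $\hat\psi^l$, for some vectors $\xi_l$ and some $\varepsilon<1$. We demodulate as in [1]: for $u=g\star\psi_{(j,l)}$ with $g\in H^1$,

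$$\|\nabla|u|\|\le\|\nabla(e^{-i2^j\xi_l\cdot x}u)\|\le\varepsilon\|\nabla u\|.$$

For $f\in H^1$, it follows that $Z_n\le\varepsilon^{2n}Z_0$, and then $E_{n+1}\le CZ_n=O(\varepsilon^{2n})$ by (8). Moreover $\int|\omega|^2d\nu_f<\infty$, so (18) and dominated convergence give $R_K=o(4^{-K})$.

## Appendix A. Proof of Lemma IV.1

We may assume $f\ne0$. Fix $n$, and write

$$\nu=\nu_f^n,\qquad\Omega_i=\Omega_i(f)>0,\qquad X=\sup_{i\in\mathbb Z}\frac{\nu(A_i)}{\Omega_i}.$$

We have to bound $X$ independently of $n$ and $f$.

Let $\gamma(t)=(4\pi)^{-d/2}e^{-|t|^2/4}$, so that $\hat\gamma(\omega)=e^{-|\omega|^2}$. For every $g\in L^2$,

$$\mu_g(A_i)\le\int\|\Delta_{2^{-i}t}g\|^2\gamma(t)\,dt=2\int\big(1-e^{-|2^{-i}\omega|^2}\big)d\mu_g\le2\,\Omega_i(g).\tag{21}$$

All terms in (11) are nonnegative. Integrating them as in (21) shows that each layer contributes at most $2\Omega_i$ to $\nu(A_i)$, so $X\le2n<\infty$. The same argument for the output terms gives

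$$\int_{A_i}|\hat\phi|^2d\nu\le2\,\Omega_i.\tag{22}$$

We now use the terms $D_{u_p}$. Let $\delta=2^{-k}$, with an integer $k\ge1$ to be chosen, and set

$$w(t)=\gamma(\delta t)-\gamma(t)\ge0,\qquad\hat w(\omega)=\delta^{-d}e^{-|\omega/\delta|^2}-e^{-|\omega|^2}.$$

From (10),

$$D_u(t)\ge-4\int u(x)u(x+t)\,dx=-4\int\cos(\omega\cdot t)\,d\mu_u .$$

Fix $j\ge0$. The measures $\mu_{u_p}$, over the paths of length at most $n$ with last scale index $j$, add up to $F_j\,\nu$. So (11) implies

$$-4\int\cos(2^{-j}\omega\cdot t)\,F_j\,d\nu\le\|\Delta_{2^{-j}t}f\|^2 .$$

Integrate this against $w(t)\,dt$. Since $w(t)\le\gamma(\delta t)$, (21) bounds the right-hand side by $2\delta^{-d}\Omega_{j-k}\le2\delta^{-d-2}\Omega_j$. Hence

$$\int e^{-|2^{-j}\omega|^2}F_j\,d\nu\le\delta^{-d-2}\Omega_j+\delta^{-d}\int e^{-|2^{k-j}\omega|^2}F_j\,d\nu .$$

By (2), $F_j\le C\delta^{2a}|2^{k-j}\omega|^{2a}$. Rule (12) then bounds the last term by $C\delta^{2a-d}X\Omega_{j-k}$. It follows that

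$$\int e^{-|2^{-j}\omega|^2}F_j\,d\nu\le\big(\delta^{-d-2}+C\delta^{2a-d-2}X\big)\Omega_j.\tag{23}$$

On $A_i$, Inequality (9) and the identity $|\hat\phi|^2=\sum_{j<0}F_j$ give

$$\frac12\le|\hat\phi|^2+C\sum_{j\ge0,\ |j-i|\le j_0}e^{-|2^{-j}\omega|^2}F_j .$$

Integrate over $A_i$ against $\nu$, use (22) and (23), and take the supremum over $i$:

$$X\le C\delta^{-d-2}+C\delta^{2a-d-2}X,$$

with $C$ independent of $\delta$, $n$ and $f$. Since $2a>d+2$, we can fix $\delta$ so that $C\delta^{2a-d-2}\le1/2$. As $X$ is finite, $X\le2C\delta^{-d-2}$. Letting $n\to\infty$ proves the lemma. $\square$

## Appendix B. Proof of Lemma IV.2

1. Lemma IV.1, (2) and (12) give $\int F_j\,d\nu_f\le C\Omega_j(f)\le C4^{-j}\|\nabla f\|^2$. Hence $\sum_{n\ge1}E_n(f)=\sum_{j\ge0}\int F_j\,d\nu_f$ is finite.

2. By the first part, $E_n\to0$ on $H^1$. The functions $E_n^{1/2}$ are $1$-Lipschitz on $L^2$, so $E_n\to0$ on $L^2$ by density. The claim follows from (3). It is also a special case of [7, Theorem 1.4].

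3. By (8), $|\omega|^2|\hat\phi|^2\le C\min(|\omega|^2,|\omega|^{2-2b})$. Lemma IV.1 gives $\nu_f(A_i)\le C\|f\|^2$, so

$$\sum_p\|\nabla S[p]f\|^2=\int|\omega|^2|\hat\phi|^2d\nu_f\le C\|f\|^2\sum_{i\in\mathbb Z}\min(4^i,4^{(1-b)i}).$$

The series converges because $b>1$. $\square$

## Appendix C. Proof of Lemma IV.3

### A. First inequality

The function $\kappa(y)=y^2-2+2\cos y$ satisfies $0\le\kappa(y)\le\min(y^2,y^4)\le|y|^{2s}$. Since $\|t\cdot\nabla u\|=\|t\cdot\nabla|u|\|$,

$$D_u(t)=\int\kappa(t\cdot\omega)\,(d\mu_{|u|}-d\mu_u)\le|t|^{2s}\big\||u|\big\|_{\dot H^s}^2 .$$

The result follows from (13).

### B. Second inequality

We first prove the identity

$$\int h\,d\mu_{|u|}-\int h\,d\mu_u=\int_0^\infty\frac{D_u(\tau e_1)}{\tau^3}\,d\tau.\tag{24}$$

It is a logarithmic, directional version of a formula of Musina and Nazarov [12, Theorem 1].

For $y>0$, write

$$\int_y^\infty\frac{2-2\cos\tau}{\tau^3}\,d\tau=c_0-\log y+\varrho(y),$$

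where $c_0$ is chosen so that $\varrho(y)\to0$ as $y\to0$. Then $|\varrho(y)|\le C\log(2+y)$. By Fubini's theorem,

$$\int_\varepsilon^\infty\frac{D_u(\tau e_1)}{\tau^3}d\tau=\int\omega_1^2\big(c_0-\log\varepsilon-\log|\omega_1|+\varrho(\varepsilon|\omega_1|)\big)(d\mu_u-d\mu_{|u|}).$$

The term $c_0-\log\varepsilon$ contributes nothing, because $\|\partial_1u\|=\|\partial_1|u|\|$. Both $u$ and $|u|$ belong to $H^s$, so the term in $\varrho$ tends to zero with $\varepsilon$ by dominated convergence. This proves (24).

The restriction of $u$ to almost every line parallel to $e_1$ belongs to $H^1(\mathbb R)$. By (10) and (24), it is therefore enough to show that, for real $v\in H^1(\mathbb R)$,

$$4\iint_{x<y}\frac{(v(x)v(y))_-}{(y-x)^3}\,dx\,dy\le\pi\int v'^2.\tag{25}$$

Take $v$ continuous. When $v(x)\ne0$, let $\ell(x),r(x)\in(0,\infty]$ be the distances from $x$ to the nearest zeros of $v$ on its left and on its right. If $x<y$ and $v(x)v(y)<0$, then $r(x)+\ell(y)\le y-x$. Hence

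$$\begin{aligned}2|v(x)v(y)|&\le v(x)^2\sqrt{\frac{\ell(y)}{r(x)}}+v(y)^2\sqrt{\frac{r(x)}{\ell(y)}}\\&\le v(x)^2\sqrt{\frac{y-x}{r(x)}-1}+v(y)^2\sqrt{\frac{y-x}{\ell(y)}-1}.\end{aligned}$$

For $0<r<\infty$,

$$\int_r^\infty\sqrt{\frac\tau r-1}\ \frac{d\tau}{\tau^3}=\frac1{r^2}\int_0^\infty\frac{\sqrt z}{(1+z)^3}\,dz=\frac{\pi}{8r^2}.$$

Integrating the first term in $y$ and the second in $x$, we bound the left-hand side of (25) by

$$\frac\pi4\int_{\{v\ne0\}}v^2\left(\frac1{r^2}+\frac1{\ell^2}\right).\tag{26}$$

We finish with a classical Hardy inequality. On a component $I$ of $\{v\ne0\}$, put $V=\frac12(1/\ell-1/r)$, with $1/\infty=0$. Then $V'+V^2=-\frac14(1/\ell+1/r)^2$. For $\zeta\in C_c^\infty(I)$, integration by parts gives

$$0\le\int_I(\zeta'-V\zeta)^2=\int_I\zeta'^2-\frac14\int_I\zeta^2\left(\frac1\ell+\frac1r\right)^2 .$$

By density and Fatou's lemma, the resulting inequality extends to $v|_I\in H_0^1(I)$. Summing over the components shows that (26) is at most $\pi\int v'^2$. $\square$

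## Appendix D. Proof of Corollary III.4

1. As $K\to\infty$, $4^K\Omega_K(f)$ increases to $\int|\omega|^2d\mu_f$. So (6) gives the first equivalence. If $R_K(f)=o(4^{-K})$, then $f\in H^1$, and $Z_\infty(f)=0$ by (7). Theorem III.1 shows that $f$ is trivial. Conversely, $R_K(f)=0$ for trivial $f$.

2. The paths of length at most $n$ contribute at most

$$\sum_{q\in\mathcal Q_K,\ |q|\le n}\|u_q\|^2\le\sum_{j>K}\int F_j\,d\nu_f^n .$$

This is $o(4^{-K})$, by the argument following (19).

3. Lemma IV.1 gives $\nu_f(A_i)\le C4^{-i}\|\nabla f\|^2$, which implies the upper bound. The same estimate, combined with (8) and (18), shows that for every integer $m\ge0$,

$$4^KR_K(f)\le C4^K\nu_f(\{|\omega|\ge2^{K-m}\})+C4^{-m(a-1)}\|\nabla f\|^2 .$$

By (7) and Theorem III.1, the left-hand side is at least $cZ_\infty(f)/2>0$ for large $K$. Choose $m$, depending on $f$, so that the last term is at most half of this value. This gives the lower bound for large dyadic $\rho$. It extends to all $\rho\ge1$, with a smaller constant, by monotonicity. $\square$
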